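# A least-squares proof of the Gauss quadrature bounds for matrix inverse forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Sra and Jegelka proved that the Gauss, Gauss–Radau and Gauss–Lobatto bounds on $u^\top A^{-1}u$ interlace, tighten monotonically, and converge at a linear rate. We give a short, self-contained proof that treats all of these rules at once. Completing a square shows that the error of each rule is the value of a weighted least-squares problem. Interlacing then reduces to the inequality $r^2\le r\le 1$ for $r\in[0,1]$, and the rates follow from one trial polynomial. The same argument doubles the exponent in the stated rates.

## 1 Introduction

Inverse forms $u^\top A^{-1}u$ with a positive definite matrix $A$ occur in samplers for determinantal point processes, in greedy submodular maximization, and in error estimates for linear solvers. Often the form only has to be compared with a threshold, so an interval that contains it is enough.

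The Lanczos algorithm supplies such intervals. Gauss and right Gauss–Radau quadrature bound the form from below, and left Gauss–Radau and Gauss–Lobatto quadrature bound it from above. The main result of Li, Sra and Jegelka [10, Section 4] determines how the four bounds are ordered and how fast they converge. Their proof compares the update formulas of the algorithm. It uses the correspondence with conjugate gradients (CG), a sign analysis of the Lanczos polynomials, and several auxiliary lemmas on the recurrence coefficients.

**Contributions.** We compare the errors of the rules instead of their updates.

- We express all four errors by one least-squares formula (Theorem 2).
- We obtain both interlacing theorems of [10] from one pointwise inequality (Theorems 3 and 4). Monotonicity is immediate (Corollary 5).
- We obtain all the convergence rates of [10, Section 4], with their constants, from a single stronger estimate (Theorem 6).

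The proof needs no recurrences, no remainder formula and no theory of CG. Nor does it use the location of the free nodes or the positivity of the quadrature weights.

**Related Work.** Monotone Gauss and Gauss–Radau bounds were obtained before [10] by López Lagomasino, Reichel and Wunderlich [11]. Zimmerling, Druskin and Simoncini [13] prove block versions using Stieltjes continued fractions. Meurant and Tichý [12] analyze the left Gauss–Radau bound through its modified recurrence coefficients. The orderings can also be deduced from the Markov–Krein theory of extremal moment problems [8], once the rules are identified with principal representations.

Our ingredients are classical. For the Gauss rule, Theorem 2 is the optimality property of CG [7, 6], and the doubled exponent is the usual Chebyshev bound for CG. Variational and orthogonality arguments of this kind are also familiar from Padé approximation of Stieltjes series [1, 9]. Applying a rule to an interpolant of the integrand is Markov's device, and absorbing prescribed nodes into the measure goes back to Christoffel; see [4].

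For prescribed nodes, the closest ideas we know are the dual variational bounds of Barnsley and Robinson [2] and the variational description of Radau–Lanczos iterates by Frommer, Lund, Schweitzer and Szyld [3]. We therefore do not claim the least-squares principle as new. Our contribution is to write it in a form common to the four rules, in which the results of [10] take a few lines each.

## 2 Background on Gauss-Type Quadrature

We work in exact arithmetic. Let $A$ be symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_N$, and let $u\ne0$. As in [10], fix numbers $0<\lambda_{\min}<\lambda_1$ and $\lambda_{\max}>\lambda_N$. With $\tilde u_j$ the coordinates of $u$ in an orthonormal eigenbasis, put

$$
I[f]:=u^\top f(A)u=\sum_{j=1}^N\tilde u_j^2 f(\lambda_j),\qquad g:=I[1/\lambda]=u^\top A^{-1}u .
$$

Thus $I$ is integration against a positive measure on the spectrum. Let $d$ be the number of points in its support. The main text of [10] treats the case $d=N$.

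The Lanczos algorithm started at $u/\|u\|$ ends after $d$ steps. It produces a symmetric tridiagonal matrix $J_d$ with off-diagonal entries $\beta_1,\dots,\beta_{d-1}$, and we set $\beta_d=0$. This matrix represents $A$ on the Krylov space of $u$, in an orthonormal basis that begins with $u/\|u\|$. Hence

$$
I[f]=\|u\|^2\,e_1^\top f(J_d)e_1. \tag{2.1}
$$

At iteration $i$, where $1\le i\le d$, each rule returns the estimate

$$
\hat g=\|u\|^2\,e_1^\top J^{-1}e_1
$$

for a suitable matrix $J$. The Gauss rule takes the leading $i\times i$ block $J_i$ of $J_d$. The other rules take

$$
J=\begin{bmatrix}J_i&\beta e_i\\ \beta e_i^\top&\alpha\end{bmatrix}. \tag{2.2}
$$

For Gauss–Radau, $\beta=\beta_i$, and $\alpha$ is chosen to make $\lambda_{\max}$ (right rule) or $\lambda_{\min}$ (left rule) an eigenvalue. For Gauss–Lobatto, $\alpha$ and $\beta$ are chosen to make both numbers eigenvalues. These are the estimates of the Gauss Quadrature Lanczos algorithm in [10], whose pseudocode prints $\|u\|$ for the factor $\|u\|^2$.

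We record the prescribed eigenvalues with the linear polynomials

$$
r(\lambda):=1-\frac{\lambda}{\lambda_{\max}},\qquad \ell(\lambda):=\frac{\lambda}{\lambda_{\min}}-1 .
$$

Both are positive on $[\lambda_1,\lambda_N]$. Up to a constant factor, the characteristic polynomial of $J$ is $w\pi$, where $\pi$ is a real polynomial of degree $n$, and $w$ and $n$ are as follows.

| Rule | Estimate $\hat g$ | $w$ | $w(0)$ | $n$ | $2n+\deg w-1$ |
|---|---|---|---|---|---|
| Gauss | $g_i$ | $1$ | $1$ | $i$ | $2i-1$ |
| right Gauss–Radau | $g_i^{\rm rr}$ | $r$ | $1$ | $i$ | $2i$ |
| left Gauss–Radau | $g_i^{\rm lr}$ | $\ell$ | $-1$ | $i$ | $2i$ |
| Gauss–Lobatto | $g_i^{\rm lo}$ | $r\ell$ | $-1$ | $i-1$ | $2i-1$ |

The only further fact we need is that these matrices do define Gauss-type rules. It is standard, and Appendix A includes a proof for completeness.

**Lemma 1 (Polynomial exactness [5, 6]).** *For each rule, $J$ exists and is nonsingular, and*

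$$
\|u\|^2\,e_1^\top f(J)e_1=I[f]\qquad\text{for every polynomial } f \text{ of degree at most } 2n+\deg w-1 .
$$

## 3 Main Theoretical Results

This section states the results, and Appendix B proves them. Let $\mathcal P_n$ be the set of real polynomials $p$ with $\deg p\le n$ and $p(0)=1$. For a weight $w\ge0$ on $[\lambda_1,\lambda_N]$, define

$$
E_n(w):=\inf_{p\in\mathcal P_n} I\big[w\,p^2/\lambda\big]\ \ge 0 .
$$

**Theorem 2 (Least-squares form of the error).** *Each rule satisfies $w(0)\,(g-\hat g)=E_n(w)$. That is, for $1\le i\le d$,*

$$
\begin{aligned}
g-g_i&=E_i(1), &\qquad g-g_i^{\rm rr}&=E_i(r),\\
g_i^{\rm lr}-g&=E_i(\ell), &\qquad g_i^{\rm lo}-g&=E_{i-1}(r\ell).
\end{aligned}
$$

In particular, $g_i$ and $g_i^{\rm rr}$ are lower bounds on $g$, and $g_i^{\rm lr}$ and $g_i^{\rm lo}$ are upper bounds.

### 3.1 Lower Bounds

The right Gauss–Radau estimate lies between consecutive Gauss estimates.

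**Theorem 3** ([10, Theorem 4]). *For $1\le i<d$,*

$$
g_i\le g_i^{\rm rr}\le g_{i+1}.
$$

### 3.2 Upper Bounds

Likewise, the left Gauss–Radau estimate lies between consecutive Gauss–Lobatto estimates.

**Theorem 4** ([10, Theorem 6]). *For $1\le i<d$,*

$$
g_{i+1}^{\rm lo}\le g_i^{\rm lr}\le g_i^{\rm lo}.
$$

The next statement contains [10, Corollary 7]. It also identifies $g$ with the final Gauss iterate, written $g_N$ in [10].

**Corollary 5 (Monotonicity and termination).** *For $1\le i\le d$, the sequences $g_i$ and $g_i^{\rm rr}$ are nondecreasing, and the sequences $g_i^{\rm lr}$ and $g_i^{\rm lo}$ are nonincreasing. Moreover, $g_d=g_d^{\rm rr}=g_d^{\rm lr}=g$.*

### 3.3 Convergence Rates

Put

$$
\kappa:=\frac{\lambda_N}{\lambda_1},\qquad \kappa^+:=\frac{\lambda_N}{\lambda_{\min}},\qquad \rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varepsilon_n:=\min\{1,\,2\rho^n\},
$$

with $\varepsilon_0=1$.

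**Theorem 6 (Relative errors).** *For $1\le i\le d$,*

$$
\frac{g-g_i}{g}\le\varepsilon_i^2,\qquad
\frac{g-g_i^{\rm rr}}{g}\le\varepsilon_i^2,\qquad
\frac{g_i^{\rm lr}-g}{g}\le\kappa^+\varepsilon_i^2,\qquad
\frac{g_i^{\rm lo}-g}{g}\le\kappa^+\varepsilon_{i-1}^2 .
$$

Since $\varepsilon_n^2\le\varepsilon_n\le2\rho^n$, the four relative errors are at most

$$
2\rho^i,\qquad 2\rho^i,\qquad 2\kappa^+\rho^i,\qquad 2\kappa^+\rho^{i-1}.
$$

These are Theorems 3, 5 and 8 and Corollary 9 of [10], respectively. Since also $\varepsilon_n^2\le4\rho^{2n}$, all four errors decay at least as fast as a constant multiple of $\rho^{2i}$.

**Remarks.** The eigenvalues of $A$ need not be simple, and the Lanczos algorithm may end before step $N$. Appendix C covers singular and indefinite $A$.

## 4 Conclusion

The four Gauss-type rules solve the same least-squares problem, with the weights $1$, $r$, $\ell$ and $r\ell$. Their ordering comes from comparing these weights. Their common rate comes from the fact that one trial polynomial serves for all four.

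## References

1. G. D. Allen, C. K. Chui, W. R. Madych, F. J. Narcowich and P. W. Smith. Padé approximation and orthogonal polynomials. *Bull. Austral. Math. Soc.* 10:263–270, 1974.
2. M. F. Barnsley and P. D. Robinson. Dual variational principles and Padé-type approximants. *J. Inst. Math. Appl.* 14, 1974.
3. A. Frommer, K. Lund, M. Schweitzer and D. B. Szyld. The Radau–Lanczos method for matrix functions. *SIAM J. Matrix Anal. Appl.* 38, 2017.
4. W. Gautschi. A survey of Gauss–Christoffel quadrature formulae. In *E. B. Christoffel*, pp. 72–147, 1981.
5. G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review* 15:318–334, 1973.
6. G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2009.
7. M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49:409–436, 1952.
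8. S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.
9. J. Karlsson and B. von Sydow. The convergence of Padé approximants to series of Stieltjes. *Ark. Mat.* 14:43–53, 1976.
10. C. Li, S. Sra and S. Jegelka. Gauss quadrature for matrix inverse forms with applications. arXiv:1512.01904, 2015.
11. G. López Lagomasino, L. Reichel and L. Wunderlich. Matrices, moments, and rational quadrature. *Linear Algebra Appl.* 429, 2008.
12. G. Meurant and P. Tichý. The behaviour of the Gauss-Radau upper bound of the error norm in CG. arXiv:2209.14601, 2022.
13. J. Zimmerling, V. Druskin and V. Simoncini. Monotonicity, bounds and acceleration of block Gauss and Gauss-Radau quadrature for computing $B^T\phi(A)B$. arXiv:2407.21505, 2024.

## A Further Background: The Modified Jacobi Matrices

**Proof of Lemma 1.**

*Existence.* The matrix $J_i$ is an orthogonal compression of $A$, so its spectrum lies in $[\lambda_1,\lambda_N]$. Hence $\gamma(\tau):=e_i^\top(J_i-\tau\,\mathrm{Id})^{-1}e_i$ satisfies $\gamma(\lambda_{\min})>0>\gamma(\lambda_{\max})$. By the Schur complement, $\tau\in\{\lambda_{\min},\lambda_{\max}\}$ is an eigenvalue of (2.2) exactly when $\alpha=\tau+\beta^2\gamma(\tau)$. This determines $\alpha$ for Gauss–Radau. For Gauss–Lobatto, the two equations determine $\alpha$ and

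$$
\beta^2=\frac{\lambda_{\max}-\lambda_{\min}}{\gamma(\lambda_{\min})-\gamma(\lambda_{\max})}>0 .
$$

*Exactness.* For a tridiagonal matrix $J$, the entry $(J^k)_{11}$ is a sum of products of entries along walks of length $k$ from index $1$ to itself, with steps $0$ or $\pm1$. If $k\le2i-1$, these walks stay in $\{1,\dots,i\}$ and use only entries of $J_i$. If $k=2i$, a walk may reach $i+1$, but must then turn back at once. It uses $\beta$ but not $\alpha$.

Thus $(J^k)_{11}=(J_d^k)_{11}$ for $k\le 2i-1$, and also for $k=2i$ when $J$ has the form (2.2) with $\beta=\beta_i$. This includes $i=d$, where $\beta_d=0$. By (2.1), each rule is exact up to the degree in the last column of the table.

*Nonsingularity.* Suppose $J$ is singular. Since $w(0)\neq0$, we have $\pi=\lambda q$ with $\deg q=n-1<d$. The polynomial $w\pi q=\lambda wq^2$ has degree $2n+\deg w-1$, and it vanishes at $J$ by the Cayley–Hamilton theorem. Exactness gives $I[\lambda wq^2]=0$. Since $\lambda w>0$ on the spectrum, $q$ vanishes at all $d$ support points, which contradicts its degree. ∎

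## B Proofs of the Main Results

**Proof of Theorem 2.** Since $J$ is nonsingular, we may scale $\pi$ so that $\pi\in\mathcal P_n$. For any $p\in\mathcal P_n$,

$$
f:=\frac{w(0)-w\pi p}{\lambda}
$$

is a polynomial of degree at most $2n+\deg w-1$. The Cayley–Hamilton theorem gives $w(J)\pi(J)=0$, so $f(J)=w(0)J^{-1}$. Lemma 1 now reads $w(0)\hat g=w(0)g-I[w\pi p/\lambda]$. In other words,

$$
I[w\pi p/\lambda]=\Delta:=w(0)(g-\hat g)\qquad\text{for every }p\in\mathcal P_n,
$$

including $p=\pi$. From $p^2=(p-\pi)^2+2\pi p-\pi^2$ we get

$$
I[wp^2/\lambda]=I\big[w(p-\pi)^2/\lambda\big]+\Delta .
$$

The first term on the right is nonnegative and vanishes at $p=\pi$. Hence $E_n(w)=\Delta$. ∎

**Proof of Theorems 3 and 4.** On the spectrum, $r^2\le r\le1$. So for every weight $w\ge0$ and every $p\in\mathcal P_n$,

$$
I\big[w\,(rp)^2/\lambda\big]\le I\big[rw\,p^2/\lambda\big]\le I\big[w\,p^2/\lambda\big].
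$$

Since $rp\in\mathcal P_{n+1}$, taking infima over $p$ gives

$$
E_{n+1}(w)\le E_n(rw)\le E_n(w)\qquad(n\ge0).
$$

The choices $w=1$ and $w=\ell$ yield

$$
E_{i+1}(1)\le E_i(r)\le E_i(1)\qquad\text{and}\qquad E_i(r\ell)\le E_i(\ell)\le E_{i-1}(r\ell).
$$

By Theorem 2, these are Theorems 3 and 4. ∎

**Proof of Corollary 5.** Since $\mathcal P_n\subset\mathcal P_{n+1}$, the value $E_n(w)$ is nonincreasing in $n$. Some member of $\mathcal P_d$ vanishes at all $d$ support points, so $E_d(w)=0$. Now apply Theorem 2. ∎

**Proof of Theorem 6.** We first find $p\in\mathcal P_n$ with $|p|\le\varepsilon_n$ on $[\lambda_1,\lambda_N]$. If $\varepsilon_n=1$, take $p=1$. If $\kappa=1$ and $n\ge1$, take $p=1-\lambda/\lambda_1$. Otherwise take the scaled Chebyshev polynomial

$$
p(\lambda)=T_n\!\Big(\frac{\lambda_N+\lambda_1-2\lambda}{\lambda_N-\lambda_1}\Big)\Big/\,T_n\!\Big(\frac{\kappa+1}{\kappa-1}\Big).
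$$

Its numerator has modulus at most $1$ on $[\lambda_1,\lambda_N]$. Since $\frac{\kappa+1}{\kappa-1}=\frac12(\rho+\rho^{-1})$, its denominator equals $\frac12(\rho^n+\rho^{-n})\ge\frac12\rho^{-n}$. Thus $|p|\le2\rho^n=\varepsilon_n$ there.

Using this $p$ as a trial polynomial gives

$$
E_n(w)\le \varepsilon_n^2\;g\,\max_{[\lambda_1,\lambda_N]}w .
$$

The maximum is at most $1$ for $w\in\{1,r\}$, and at most $\kappa^+$ for $w\in\{\ell,r\ell\}$. Theorem 2 gives the four bounds. ∎

## C Generalization to Symmetric Matrices

Let $A$ be any symmetric matrix, and let $u\neq0$ lie in a subspace $S$ spanned by eigenvectors with positive eigenvalues. This includes the setting of [10, Appendix C]. The restriction $A|_S$ is positive definite and generates the same Lanczos coefficients as $A$, and

$$
u^\top A^\dagger u=u^\top(A|_S)^{-1}u .
$$

All results of Section 3 therefore hold for $g=u^\top A^\dagger u$, with $\lambda_1$ and $\lambda_N$ replaced by the extreme eigenvalues of $A|_S$.

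The Gauss–Lobatto bound in [10, Appendix C] is printed with exponent $i$. It should have exponent $i-1$, as in [10, Corollary 9] and above. To see this, take $A=\operatorname{diag}(1,1+\eta)$, $u=(1,1)^\top$, $\lambda_{\min}=\frac12$ and $\lambda_{\max}=2$. As $\eta\downarrow0$, Theorem 2 gives $(g_1^{\rm lo}-g)/g\to r(1)\ell(1)=\frac12$, whereas $2\kappa^+\rho\to0$.
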